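\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Convergence Proof for Nonlinear\\ Iteratively Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of Sigl's convergence theorem for the convexified Iteratively Reweighted Least Squares (IRLS) method, which is designed to minimize the $\ell_p$-norm of a nonlinear residual, $1\le p<2$. The theorem states that either the smoothing parameter tends to zero and the iterates converge to an exact solution, or all their accumulation points are critical for the smoothed residual. We read off both alternatives from one tangent line inequality, under weaker hypotheses than the original ones. The proof needs no minimization over the weights, no strong convexity, and no proof that successive iterates approach each other. Finally we examine the companion theorem for the method without convexification. We prove its exact recovery statement and a stronger form of its error recursion, and we show by an example that its claim of global optimality is false.
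\end{abstract}

\section{Introduction}

\subsection{Reweighted Least Squares for Nonlinear Equations}

In this paper we are concerned with the problem
\begin{equation}\label{lp}
\min_{x\in\mathbb R^k}\|A(x)-y\|_{\ell_p}^p,\qquad 1\le p<2,
\end{equation}
for a nonlinear map $A:\mathbb R^k\to\mathbb R^m$ and a vector $y\in\mathbb R^m$. IRLS solves a weighted least squares problem in each step and computes the next weights from the resulting residual. A smoothing parameter $\epsilon_n$, lowered along the way, keeps the weights finite.

Let us recall the work on which we build. Reweighting goes back to Weiszfeld \cite{Weiszfeld} and Lawson \cite{Lawson}. It has long been known that, for a loss which is concave in the squared residual, a reweighted step minimizes an upper bound of the objective, see e.g.\ \cite{Voss,Geman,Aftab}. Daubechies, DeVore, Fornasier and G\"unt\"urk \cite{DDFG} analyzed IRLS with adaptive smoothing for sparse recovery by means of an auxiliary functional of the unknown, the weights and the smoothing parameter. Sigl \cite{Sigl} carried this approach over to \eqref{lp}. Her analysis culminates in \cite[Theorem 4.6]{Sigl}, on the method with an additional quadratic term, and this is the main theorem we prove here.\footnote{All numbers refer to the arXiv version of \cite{Sigl} from April 2015.}

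For a fixed objective, Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL} showed that successive minimization of tight upper bounds has only stationary accumulation points. Related reweighting methods were studied under the Kurdyka--\L ojasiewicz property in \cite{Ochs,Zhang}. More recently Peng, K\"ummerle and Vidal \cite{PKV22,PKV23} combined majorization with a varying smoothing parameter, for other weights and update rules. We are not aware of a proof of the whole of Sigl's theorem by a route other than hers.

\subsection{The contribution of this paper}

The proof in \cite{Sigl} establishes the monotonicity of the auxiliary functional (Lemma 4.2) and the boundedness of the iterates (Lemma 3.5). It then derives a strong convexity estimate (Theorem 3.9 and Lemma 4.3), deduces $x^{n+1}-x^n\to0$ (Lemma 4.5), and passes to the limit in the optimality conditions. The case $\epsilon_n\to0$ requires a separate compactness argument (Theorem 3.17(i)).

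We replace this chain by the single inequality
$$F_{n+1}-F_n\le Q_n(z)\qquad\text{for all }z\in\mathbb R^k.$$
Here $F_n$ is the smoothed residual of $x^n$, and $Q_n$ is the function minimized in the $n$-th step, normalized by $Q_n(x^n)=0$. The choice $z=x^n$ shows that $F_n$ is nonincreasing. Hence the left-hand side tends to zero, and keeping $z$ fixed yields stationarity. Sigl's curvature condition and her lower bound on the quadratic term play no role in this argument. We use them only to check that the iterates stay in the ball on which coercivity is assumed, a point taken for granted in \cite{Sigl}.

The individual devices are not ours. The tangent line bound is classical. Taking the limit before differentiating is the idea of \cite[Theorem 1]{RHL}, which is the closest earlier argument. Inspecting the indices at which $\epsilon_n$ drops comes from \cite{DDFG,Sigl}. The theorem of \cite{RHL} does not treat a changing objective, the degenerate limit $\epsilon_n\to0$, or the location of the iterates. Our contribution is a proof of about one page which covers all of these and invokes none of the cited results.

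\subsection{Outline of the paper}

Section 2 fixes the algorithm and the assumptions and compares them with those of \cite{Sigl}. Section 3 contains the complete proof of the main theorem. Section 4, which is not needed for that proof, deals with the companion result \cite[Theorem 3.17]{Sigl}.

\section{The Nonlinear Residual IRLS Method}

\subsection{Problem Setting and Algorithm}

Throughout, $A$ is continuous and $x^*$ is a solution of \eqref{lp}. We write
$$r(x):=A(x)-y,\qquad \rho:=\|r(x^*)\|_{\ell_p},\qquad f_\epsilon(x):=\sum_{i=1}^m\big(r_i(x)^2+\epsilon^2\big)^{p/2}.$$
The smoothed residual $f_\epsilon(x)$ is strictly increasing in $\epsilon\ge0$, and $f_0(x)=\|r(x)\|_{\ell_p}^p$.

\begin{definition}[NR-IRLS]
Fix $x^1\in\mathbb R^k$, $\omega\ge0$, $\tilde\epsilon>0$ and $\epsilon_0=1$. For $n=1,2,\dots$ let $\mathcal N^n=\min_i|r_i(x^n)|$, $\mathcal M^n=\max_i|r_i(x^n)|$ and
\begin{equation}\label{eps}
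\epsilon_n=\min\big(\max(\mathcal N^n,\tilde\epsilon),\,\epsilon_{n-1},\,\mathcal M^n\big).
\end{equation}
If $\epsilon_n=0$, which means $r(x^n)=0$, the algorithm stops, and we set $x^j=x^n$ and $\epsilon_j=0$ for $j>n$. Otherwise put
$$w_i^n=\big(r_i(x^n)^2+\epsilon_n^2\big)^{(p-2)/2},\qquad W_n(z)=\sum_{i=1}^m w_i^n\,r_i(z)^2,$$
and choose
\begin{equation}\label{step}
x^{n+1}\in\argmin_{z\in\mathbb R^k}\Big\{\frac p2\,W_n(z)+\omega\|z-x^n\|_{\ell_2}^2\Big\}.
\end{equation}
\end{definition}

For $\omega>0$ this is the convexified method, Algorithm 2 of \cite{Sigl}. The minimum in \eqref{step} is then attained, because the function is continuous and tends to infinity with $\|z\|_{\ell_2}$. For $\omega=0$ and $x^1\in\argmin\|r\|_{\ell_2}$ it is Algorithm 1 of \cite{Sigl}, where the existence of the minimizers is presupposed. In both cases $\epsilon_n$ is nonincreasing, and we denote its limit by $\epsilon\ge0$.

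\subsection{Coercivity and Curvature Conditions}

Fix $\alpha>0$ and any positive number $K\ge f_{\epsilon_1}(x^1)$, and define
$$R^*:=\|x^*\|_{\ell_2}+\frac{K^{1/p}+\rho}{\alpha},\qquad \mathcal B:=\{z\in\mathbb R^k:\|z\|_{\ell_2}\le R^*\}.$$
Let $\mathcal D$ be any set containing $\mathcal B$ and $x^1$.

\begin{definition}
The \emph{coercivity condition} holds if
\begin{equation}\label{coer}
\alpha\|z-x^*\|_{\ell_2}\le\|A(z)-A(x^*)\|_{\ell_p}\qquad\text{for all }z\in\mathcal D.
\end{equation}
The \emph{curvature condition} holds with constant $L\ge0$ if, for all $n\ge1$ with $\epsilon_n>0$ and all $t\in[0,1]$,
\begin{equation}\label{curv}
W_n\big(tx^n+(1-t)x^{n+1}\big)\le tW_n(x^n)+(1-t)W_n(x^{n+1})+Lt(1-t)\|x^{n+1}-x^n\|_{\ell_2}^2.
\end{equation}
\end{definition}

\begin{remark}\label{compare}
These conditions follow from the hypotheses of \cite[Theorem 4.6]{Sigl}.
\begin{enumerate}
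\item Inequality \eqref{coer} is the lower half of the boundedness and coercivity condition (BCC) of \cite{Sigl}. That $x^1$ belongs to the domain $\mathcal D$ of the BCC, in which the minimizer is sought, is a standing assumption of \cite[Section 3]{Sigl}.
\item In place of \eqref{curv}, \cite{Sigl} bounds the absolute deviation of $W_n$ from its chord. The factor is printed there as $t(t-1)$, evidently for $t(1-t)$. Either reading implies \eqref{curv}. The threshold for $\omega$ in the proof of \cite[Lemma 4.3]{Sigl} is $\omega>L$.
\item The radius obtained in the proof of \cite[Lemma 3.5]{Sigl} corresponds to $K=m+\frac p2\|r(x^1)\|_{\ell_2}^2$. This value, like every larger one, is admissible, since $\epsilon_1\le1$ and $(1+s)^{p/2}\le1+\frac p2s$ for $s\ge0$.
\item We took $\epsilon_1$ from the text of \cite[Section 4.2]{Sigl}. The boxed algorithm there uses a different value. Section 3 applies without change to any $\epsilon_1>0$.
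\end{enumerate}
\end{remark}

\section{Convergence Analysis for the Convexified NR-IRLS}

\subsection{A Preliminary Result}

Set $F_n:=f_{\epsilon_n}(x^n)$ and, as long as $\epsilon_n>0$,
$$Q_n(z):=\frac p2\sum_{i=1}^m w_i^n\big(r_i(z)^2-r_i(x^n)^2\big)+\omega\|z-x^n\|_{\ell_2}^2 .$$
Then $Q_n(x^n)=0$, and $x^{n+1}$ minimizes $Q_n$ by \eqref{step}.

\begin{lemma}\label{key}
If $\epsilon_n>0$, then for all $z\in\mathbb R^k$
\begin{align}
f_{\epsilon_n}(z)-F_n&\le Q_n(z),\label{tangent}\\
F_{n+1}-F_n&\le Q_n(z).\label{main}
\end{align}
The sequence $(F_n)$ is nonincreasing and convergent, and $\|r(x^n)\|_{\ell_p}^p\le F_n\le K$ for all $n\ge1$.
\end{lemma}

\noindent Proof: By concavity, $a^{p/2}-b^{p/2}\le\frac p2b^{(p-2)/2}(a-b)$ for $a,b>0$. Inserting $a=r_i(z)^2+\epsilon_n^2$ and $b=r_i(x^n)^2+\epsilon_n^2$ and summing over $i$ gives \eqref{tangent}, as $\omega\ge0$. Since $\epsilon_{n+1}\le\epsilon_n$, it follows that
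$$F_{n+1}-F_n\le f_{\epsilon_n}(x^{n+1})-F_n\le Q_n(x^{n+1})\le Q_n(z).$$
For $z=x^n$ we get $0\le F_{n+1}\le F_n$. If the algorithm stops, then $F_n=0$ from that index on. The last assertion follows from $f_0\le f_{\epsilon_n}$ and $F_1\le K$. $\blacksquare$

\subsection{The Convergence Theorem}

By Remark \ref{compare}, case (a) of the following theorem contains \cite[Theorem 4.6]{Sigl}. Case (b) shows that the curvature condition and the size of $\omega$ are irrelevant if coercivity is available at the iterates.

\begin{theorem}\label{thm}
Let $A$ be differentiable and satisfy the coercivity condition \eqref{coer}. Assume one of the following:
\begin{enumerate}
\item[(a)] the curvature condition \eqref{curv} holds and $\omega\ge pL/2$;
\item[(b)] all iterates lie in $\mathcal D$ (for instance $\mathcal D=\mathbb R^k$), and $\omega\ge0$ is arbitrary.
\end{enumerate}
Then all iterates, and hence all their accumulation points, lie in $\mathcal B$. Moreover:
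\begin{enumerate}
\item[(i)] If $\epsilon=0$, then $x^n\to x^*$ and $A(x^*)=y$, and $x^*$ is the only solution of \eqref{lp} in $\mathcal D$.
\item[(ii)] If $\epsilon>0$, then every accumulation point of $(x^n)$ is a critical point of $f_\epsilon$.
\end{enumerate}
\end{theorem}

\noindent Proof: We first locate the iterates. By \eqref{coer} and the triangle inequality,
\begin{equation}\label{radius}
\|z\|_{\ell_2}\le\|x^*\|_{\ell_2}+\frac{\|r(z)\|_{\ell_p}+\rho}{\alpha}\qquad\text{for all }z\in\mathcal D.
\end{equation}
By Lemma \ref{key}, every iterate in $\mathcal D$ therefore lies in $\mathcal B$. This covers case (b), and $x^1$ in case (a). Now assume (a), and let $x^n\in\mathcal B$ and $\epsilon_n>0$. For $z=tx^n+(1-t)x^{n+1}$ with $t\in[0,1]$, condition \eqref{curv} and the identity $(1-t)^2=(1-t)-t(1-t)$ give
$$Q_n(z)\le(1-t)\,Q_n(x^{n+1})+\Big(\frac{pL}2-\omega\Big)t(1-t)\|x^{n+1}-x^n\|_{\ell_2}^2\le0 .$$
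Thus $\|r(z)\|_{\ell_p}^p<f_{\epsilon_n}(z)\le F_n\le K$ by \eqref{tangent}, and \eqref{radius} excludes $\|z\|_{\ell_2}=R^*$. The segment from $x^n$ to $x^{n+1}$ starts in $\mathcal B$ and misses its boundary, so $x^{n+1}\in\mathcal B$.

\medskip
(i) We claim that $F_n\to0$. This is clear if the algorithm stops. Otherwise $\epsilon_n<\min(\tilde\epsilon,\epsilon_{n-1})$ for infinitely many $n$. For these $n$ the rule \eqref{eps} forces $\epsilon_n=\mathcal M^n$, hence $F_n\le m(2\epsilon_n^2)^{p/2}$, and the claim follows by monotonicity. Now $\rho^p\le\|r(x^n)\|_{\ell_p}^p\le F_n$ gives $A(x^*)=y$. Hence, by \eqref{coer},
$$\alpha\|x^n-x^*\|_{\ell_2}\le\|r(x^n)\|_{\ell_p}\le F_n^{1/p}\to0 .$$
Any solution $z\in\mathcal D$ of \eqref{lp} satisfies $A(z)=y$ as well, so $z=x^*$ by \eqref{coer}.

\medskip
(ii) Let $x^{n_l}\to\bar x$. As $\epsilon>0$, the weights $w_i^{n_l}$ tend to $\bar w_i:=(r_i(\bar x)^2+\epsilon^2)^{(p-2)/2}$. Fix $z$ and let $n=n_l\to\infty$ in \eqref{main}. The left-hand side tends to zero because $(F_n)$ converges, so
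$$0\le\frac p2\sum_{i=1}^m\bar w_i\big(r_i(z)^2-r_i(\bar x)^2\big)+\omega\|z-\bar x\|_{\ell_2}^2\qquad\text{for all }z\in\mathbb R^k.$$
The right-hand side vanishes at $z=\bar x$. It is therefore minimal there, and its gradient is zero:
$$0=p\sum_{i=1}^m\bar w_i\,r_i(\bar x)\nabla r_i(\bar x)=\nabla f_\epsilon(\bar x).\qquad\blacksquare$$

\section{The NR-IRLS without Convexification}

For Algorithm 1, \cite[Theorem 3.17]{Sigl} asserts convergence to $x^*$ if $\epsilon=0$, convergence to the global minimizer of $f_\epsilon$ (assumed unique) if $\epsilon>0$, and an error recursion. We prove the first and the third assertion. The second is false, and we give a substitute for it.

\subsection{Convergence and Error Bounds}

\begin{proposition}\label{alg1}
Let $\omega=0$ and $x^1\in\argmin\|r\|_{\ell_2}$, and assume \eqref{coer}.
\begin{enumerate}
\item[(i)] If $\epsilon=0$, then $A(x^*)=y$ and $x^n=x^*$ for all $n\ge1$.
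\item[(ii)] If $\epsilon>0$ and $A$ is differentiable, then every accumulation point of $(x^n)$ is a critical point of $f_\epsilon$. If in addition the iterates lie in $\mathcal D$ and $f_\epsilon$ is strictly convex, then they converge to the minimizer of $f_\epsilon$.
\end{enumerate}
\end{proposition}

\noindent Proof: (i) The derivation of $A(x^*)=y$ in Theorem \ref{thm}(i) used only \eqref{eps} and Lemma \ref{key}. Hence $\min\|r\|_{\ell_2}=0$, so $r(x^1)=0$ and the algorithm stops at once. By \eqref{coer}, $x^1=x^*$.

(ii) The proof of Theorem \ref{thm}(ii) used neither (a) nor (b), which gives the first statement. Under the additional assumptions the sequence is bounded by case (b) of that theorem. Its only possible accumulation point is the minimizer of $f_\epsilon$, so it converges to this point. $\blacksquare$

\medskip
As in \cite{Sigl}, let $E^n:=\|x^n-x^*\|_{\ell_2}^2$ and $E^*:=\rho^2$, and for $\beta,\hat C>0$ put
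$$\mu:=\frac{2^{1+2/p}(m^2+1)\beta^2}{\hat C},\qquad \nu:=\frac{2^{1+2/p}(m^2+1-2^{-2/p})}{\hat C}.$$

\begin{proposition}\label{error}
Let $\omega\ge0$ be arbitrary. Assume \eqref{coer}, the upper bound $\|A(z)-A(x^*)\|_{\ell_p}\le\beta\|z-x^*\|_{\ell_2}$ for $z\in\mathcal B$, and
\begin{equation}\label{growth}
\hat C E^n\le\|r(x^n)\|_{\ell_p}^2-E^*\qquad\text{for all }n\ge1 .
\end{equation}
If $\mu<1$, then $E^n\le\mu\nu E^*$ for all $n\ge1$.
\end{proposition}

\noindent Proof: Since $p<2$ and $m\ge1$, we have $\mu\ge8\beta^2/\hat C$ and $\nu\ge6/\hat C$. The two bounds on $\mathcal B$ give $\alpha\le\beta$, so $\alpha^2\le\beta^2\le\hat C/2$. Let $d=\|x^n-x^*\|_{\ell_2}$. By \eqref{growth} and Lemma \ref{key}, $\alpha^2d^2\le K^{2/p}$, hence $x^n\in\mathcal B$. Consequently
$$\hat Cd^2\le(\rho+\beta d)^2-\rho^2\le2\beta\rho d+\tfrac12\hat Cd^2 ,$$
and so $d^2\le16\beta^2\rho^2/\hat C^2\le\mu\nu E^*$. $\blacksquare$

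\begin{remark}
Proposition \ref{error} implies the recursion $E^{n+1}\le\mu E^n+\nu E^*$ of \cite{Sigl}, its iterated form $E^{n+1}\le\mu^nE^0+\sum_{j=1}^n\mu^j\nu E^*$ for $n\ge1$, and $\limsup_nE^n\le\frac{\nu}{1-\mu}E^*$. It does so for both algorithms.

The last bound is printed in \cite{Sigl} with the squared residual $\|r(\bar x)\|_{\ell_p}^2$ of the limit on the left, and in that form it fails. For $A(x)=(x,x)$, $y=(1,-1)$ and $p=3/2$, the constant sequence $x^n=x^*=0$ is a run of Algorithm 1. Every $\hat C$ is then admissible, so $\nu/(1-\mu)$ can be made arbitrarily small, while $\|r(\bar x)\|_{\ell_p}^2=E^*>0$.
\end{remark}

\subsection{A Counterexample with $A:\mathbb R\to\mathbb R^2$}

Besides the BCC and the uniqueness of the minimizer of $f_\epsilon$, \cite[Theorem 3.17(ii)]{Sigl} assumes that each step lowers the weighted squared residual by at least $C\|x^{n+1}-x^n\|_{\ell_2}^2$, for a fixed $C>0$. Every constant sequence has this property. We use a rescaled version of the test map in \cite[Section 5.1]{Sigl}.

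\begin{proposition}
Let $p=1$, $A(x)=(x,x^2/2)$ and $y=(0,3/2)$. Then $x^*=0$, and the BCC holds on $\mathcal B$. The constant sequence $x^n=1$ is a run of Algorithm 1 with $\epsilon=1$, but the unique global minimizer of $f_1$ is $0$.
\end{proposition}

\noindent Proof: For $|x|\le\sqrt3$ we have $\|r(x)\|_{\ell_1}=\frac32+|x|(1-\frac{|x|}2)$, and otherwise $\|r(x)\|_{\ell_1}>\sqrt3>\frac32$. Thus $x^*=0$. Since $\|A(z)-A(0)\|_{\ell_1}=|z|+z^2/2$, the BCC holds with $\alpha=1$ and $\beta=1+R^*/2$.

The function $\|r(x)\|_{\ell_2}^2=2+(x^2-1)^2/4$ is minimal exactly at $x=\pm1$, where both components of $r$ have modulus $1$. Hence $\epsilon_1=1$, the two weights are equal, and the next step again has the minimizers $\pm1$. By induction every run has $x^n\in\{-1,1\}$ and $\epsilon_n=1$ for all $n\ge1$, and the constant choice $x^n=1$ is allowed.

Finally, $f_1(x)=g(x^2)$ with $g(s)=\sqrt{1+s}+\frac12\sqrt{4+(3-s)^2}$, and
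$$2g'(s)=\frac1{\sqrt{1+s}}-\frac{3-s}{\sqrt{4+(3-s)^2}}.$$
This is positive for $s\ge3$. For $0\le s<3$ it has the sign of $4-s(3-s)^2=(1-s)^2(4-s)$, which is positive except at $s=1$. So $g$ is strictly increasing on $[0,\infty)$, and $0$ is the only minimizer of $f_1$. $\blacksquare$

\begin{remark}
The example also contradicts \cite[Lemma 3.16]{Sigl}, whose proof raises an inequality to the negative power $(p-2)/(2p)$ without reversing it. In \cite[Theorem 3.17]{Sigl}, the convergence of the whole sequence for $\epsilon>0$ is deduced from that lemma. We claim such convergence only in the situation of Proposition \ref{alg1}(ii). The main theorem, \cite[Theorem 4.6]{Sigl}, is not affected.
\end{remark}

\end{document}
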